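# Dynamic Revenue Sharing with a Strategic Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising exchange usually makes two promises to a publisher: it keeps at most a fraction $\alpha$ of the revenue, and it covers the opportunity costs that the publisher declares. Balseiro, Lin, Mirrokni, Paes Leme and Zuo found the optimal scheme when these promises hold in expectation over $T$ auctions, and showed that keeping them surely costs $O(\sqrt T)$. They take the declared costs at face value and leave the seller's incentives as an open problem.

We remove the assumption of honest declarations. Costs are private, i.i.d. and independent of the bids, and both distributions are known and bounded. When the cost guarantee binds, the best truthful scheme that keeps both promises surely earns the in-expectation optimum minus $(\sigma+o(1))\sqrt{T\ln T}$, for a constant $\sigma$ that we identify. Suppose further that costs have a density bounded away from zero on an interval, and that the dual function grows quadratically around its minimizer. Then the optimal profit is

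$$T\,\mathbb E[\Phi]-\operatorname{sd}(\Phi)\sqrt{T(\ln T-2\ln\ln T)}+O\big(\sqrt{T/\ln T}\big),$$

where $\Phi$ is the Lagrangian profit of an item as a function of its cost. One explicit scheme attains both expansions. It covers the declared cost of every sale and respects the revenue share at all times.

## 1 Introduction

A publisher who sends an impression to an ad exchange gives up the chance to use it elsewhere, for instance on a reservation contract. The exchange therefore lets the publisher declare a cost, and guarantees that payouts cover the declared costs of the impressions sold. It also caps its own share of the revenue at an agreed fraction $\alpha$.

Balseiro et al. [1] showed how to profit from balancing these guarantees across auctions. Their main theorem ([1, Theorem 4.1], extended to random costs in [1, Theorem 4.3]) gives the optimal policy when the guarantees hold in expectation. A final refund makes them hold surely, at a loss of $O(\sqrt T)$ [1, Theorem 6.1].

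These results assume that the seller declares her costs honestly, and footnote 4 of [1] asks for schemes that account for incentives. The assumption matters. When the cost guarantee binds, an honest seller earns only $O(\sqrt T)$ above her costs under the refund policy. A seller who adds a fixed markup collects it on every sale, so she earns order $T$ as long as the marked-up items still sell.

The exchange can limit this behavior by stopping trade when the declarations look too high. It must then avoid stopping trade with an honest but unlucky seller. This paper determines the cost of that trade-off.

### 1.1 Our Results and Techniques

We use the random-cost model of [1], with costs independent of bids and values in $[0,1]$. We drop both the honesty assumption and the quasi-concavity assumption [1, Assumption 2.1]. As in [1], the bids are exogenous.

**Constraints in Expectation.** A two-part tariff makes the optimal reserves of [1] truthful at no loss (Proposition 3.1). The in-expectation optimum therefore remains the right benchmark.

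**Multi Period Revenue Sharing.** Our main results concern guarantees that hold surely. If the cost guarantee binds, the optimal loss is $(\sigma+o(1))\sqrt{T\ln T}$ for every pair of distributions. We also determine how the leading term falls when truthfulness is only approximate (Theorem 4.1).

Under two regularity conditions, we determine the optimal profit to within $O(\sqrt{T/\ln T})$ and attain it to that accuracy (Theorem 4.3). If the cost guarantee is strictly slack, the loss is exponentially small. On the boundary between the two regimes we prove only an $O(\sqrt{T\ln T})$ upper bound (Proposition 4.4).

**Comparative Statics.** A nearly optimal scheme must keep trading on events of probability much larger than $T^{-1/2}$. The seller can inflate her costs until her reports are about that unlikely, and the cost guarantee forces the exchange to pay the markup. A duality argument identifies the best such manipulation. A second argument, based on martingales, gives the finer lower bound.

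**An Explicit Scheme.** Our scheme maintains a promised utility for the seller and settles it through a final bonus. Near the end, it adjusts the reserves so that this promise also counts toward the seller's revenue share. The adjustment is needed for the optimal constant.

### 1.2 Related Work

**Double Auctions.** One-shot intermediation with a strategic seller goes back to Myerson and Satterthwaite [2]. Gomes and Mirrokni [3] and Niazadeh et al. [4] study one-shot revenue sharing.

**Dynamic Mechanisms.** The closest earlier work is on martingale utilities [5] and dynamic double auctions [6]. Those papers approach first-best profit, with losses of order $\sqrt T$ up to logarithms, in models without a cap on the platform's share. Our incentive accounting uses the promised-utility and bank-account technique of [5–9], and linking many reports is the idea of [10]. Our contribution is the exact asymptotics under revenue sharing, with lower bounds against all schemes in the model.

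**Screening and Detection.** Two-part tariffs for many goods are analyzed by Armstrong [11]. Frick, Iijima and Ishii [12] obtain a gap of the form "standard deviation times $\sqrt{\ln n/n}$" in static screening with $n$ signals about the buyer. Our duality step is a quantitative form of the principle that an allocation is implementable when its profitable deviations are detectable [13, 14].

**Revenue Management.** Without incentive constraints, feedback control gives polylogarithmic or bounded losses in regular pricing and allocation problems [15–17]. Our lower bounds show that a strategic seller rules out such losses relative to the in-expectation optimum whenever $\sigma>0$.

## 2 Preliminaries

**Setting.** In period $t=1,\dots,T$, the seller privately learns a cost $c_t\in[0,1]$ with distribution $G$ and reports $\hat c_t\in[0,1]$. The intermediary then runs a second price auction with a reserve $r_t$. The two highest bids are $b^{\mathsf f}_t\ge b^{\mathsf s}_t$ in $[0,1]$. Costs and bid pairs are i.i.d. over time and independent of each other. The distributions, $T$ and $\alpha\in(0,1)$ are known. Asymptotic notation refers to $T\to\infty$ with the distributions and $\alpha$ fixed.

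Let $I_t$ indicate a sale, and put

$$x_t=I_t\max(r_t,b_t^{\mathsf s}),\quad X=\sum_tx_t,\quad C=\sum_t\hat c_tI_t,\quad S_t=\sum_{j\le t}\big((1-\alpha)x_j-\hat c_jI_j\big).$$

**Mechanism.** A scheme chooses each reserve from the history and the current report, and pays the seller a total $P$. It may randomize, and it may break a tie between the reserve and the top bid either way. Its profit is $X-P$, and the seller's utility is $P-\sum_tc_tI_t$. The scheme is *feasible* if, for all reports and bids,

$$P\ge(1-\alpha)X\qquad\text{and}\qquad P\ge C. \tag{1}$$

The second inequality is the *floor*. The more stringent constraints of [1, Section 6.2] require the payments $p_t$ made along the way to satisfy

$$p_t\ge\hat c_tI_t\qquad\text{and}\qquad\sum_{j\le t}p_j\ge(1-\alpha)\sum_{j\le t}x_j\qquad\text{for all }t. \tag{2}$$

A scheme is *$\varepsilon$-truthful* if no strategy based on the seller's costs so far and her own coin flips beats honest reporting by more than $\varepsilon$ in total expected utility. It is *truthful* if $\varepsilon=0$. Let $J(\varepsilon)$ be the supremum of the expected profit, under honest reports, of feasible $\varepsilon$-truthful schemes. Our lower bounds use only this weak notion. Our schemes keep their incentive guarantees when the seller observes the entire past.

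**Rules and the dual function.** A reserve $r$ has a sale probability $q(r)$ and an expected revenue $R(r)$. Write $\Pi(r,c)=R(r)-cq(r)$. With both tie-breaking options, the set of pairs $(q,R)$ is compact, as one sees by taking limits along monotone sequences of reserves. Let $\mathcal K$ be its convex hull.

A *rule* is a measurable map $a=(q_a,R_a):[0,1]\to\mathcal K$, implemented by a lottery over reserves for each report. Rules form a convex, weakly compact subset of $L^2(G)^2$. Define the *drift* and the Lagrangian by

$$d(a)=\mathbb E[(1-\alpha)R_a(c)-cq_a(c)],\qquad L_\mu(a)=\mathbb E[R_a(c)-cq_a(c)]-\mu d(a).$$

Then $\varphi(\mu)=\max_aL_\mu(a)$ equals $\mathbb E[\Phi_\mu(c)]$, where

$$\Phi_\mu(c)=\max_{(q,R)\in\mathcal K}\big\{(1-\mu(1-\alpha))R-(1-\mu)cq\big\}.$$

The function $\varphi$ is convex on $\mathbb R$. Its subgradients at $\mu$ are the numbers $-d(a)$ for the rules $a$ that maximize $L_\mu$.

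Let $\mu^*$ be the **smallest** minimizer of $\varphi$ on $[0,1]$, and set

$$\bar J=T\varphi(\mu^*),\qquad\kappa=\frac{1-\mu^*}{1-\mu^*(1-\alpha)},\qquad\ell(a)=\varphi(\mu^*)-L_{\mu^*}(a)\ge0.$$

The value $\bar J$ is the in-expectation optimum of [1]. We write

$$\Phi(c)=\Phi_{\mu^*}(c)=(1-\mu^*(1-\alpha))\sup_r\Pi(r,\kappa c).$$

The *deficit* of a rule is

$$D(a)=\varphi(\mu^*)-\min_{0\le\mu\le1}L_\mu(a)=\ell(a)+\mu^*d(a)^-+(1-\mu^*)d(a)^+. \tag{3}$$

By the minimax theorem some rule has $D(a)=0$. We call such rules *optimal*.

Among the revenue-maximizing reserves, let $r^\circ$ have the smallest sale probability, and put $d^\circ=(1-\alpha)R(r^\circ)-\mathbb E[c]\,q(r^\circ)$. The left derivative of $\varphi$ at $1$ is $-d^\circ$. We say that the floor **binds** if $d^\circ<0$. In that case $\mu^*<1$, and every optimal rule has $d(a)\le0$, with equality if $\mu^*>0$.

**Loss.** Given the history before period $t$, any scheme applies some rule $a_t$. Under honest reports, the conditional mean of $(1-\mu^*(1-\alpha))x_t-(1-\mu^*)c_tI_t$ is $L_{\mu^*}(a_t)$. The *loss* $\Delta=\bar J-\mathbb E[X-P]$ therefore satisfies

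$$\Delta=\sum_t\mathbb E[\ell(a_t)]+(1-\mu^*)\,\mathbb E[P-C]+\mu^*\,\mathbb E[P-C-S_T]. \tag{4}$$

All three terms are nonnegative whenever (1) holds in expectation.

## 3 Revenue Sharing in Expectation

We begin with the relaxed problem, in which the intermediary may also charge the seller a fee.

**Proposition 3.1.** *Some truthful scheme satisfies (1) in expectation under honest reports and earns $\bar J$. If the floor binds, it uses an optimal rule and pays $x_t/\kappa-\varphi(\mu^*)/(1-\mu^*)$ in each period. Otherwise it posts $r^\circ$ and pays $(1-\alpha)x_t$.*

The optimal reserve treats a cost $c$ as if it were $\kappa c$. Paying $1/\kappa$ per unit of revenue makes the seller weigh costs in the same way, and the fee takes back her expected surplus. Her realized surplus can be negative, so this scheme need not be feasible.

## 4 Multi Period Revenue Sharing Scheme

The cost of feasibility depends on how much the seller's utility must fluctuate. Call $g$ a *rent* for the rule $a$ if $\mathbb E[g(c)]=0$ and

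$$g(c)\ge g(c')+(c'-c)\,q_a(c')\qquad\text{for $G\times G$-almost all }(c,c'). \tag{5}$$

If $\mu\in[0,1)$ and $a$ maximizes $L_\mu$, then $(\Phi_\mu-\varphi(\mu))/(1-\mu)$ is a rent for $a$. This follows by evaluating the maximand of $\Phi_\mu(c)$ at $a(c')$.

When the floor binds, define

$$\nu=\min\big\{\|g\|_{L^2(G)}:\ g\text{ is a rent for an optimal rule}\big\}. \tag{6}$$

Rents are bounded by $1$ (Lemma A.1). The admissible pairs $(a,g)$ thus form a nonempty, closed, bounded convex set in $L^2$, and the minimum is attained. By (5), $\nu=0$ exactly when some optimal rule sells only at the lowest point of the support of $G$.

**Theorem 4.1.** *Suppose the floor binds. Let $\varepsilon_T\ge0$ satisfy $\varepsilon_T/\sqrt{T\ln T}\to\varepsilon<\infty$. Then*

$$J(\varepsilon_T)=\bar J-(1-\mu^*)(\nu-\varepsilon)^+\sqrt{T\ln T}+o\big(\sqrt{T\ln T}\big).$$

*Algorithm 1 attains this expansion and also satisfies (2).*

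For exact truthfulness the constant is $\sigma=(1-\mu^*)\nu$. The seller must receive about $\nu\sqrt{T\ln T}$ above her costs, and each unit costs the intermediary $1-\mu^*$, the multiplier of the floor. The stringent constraints (2) cost nothing more at this order.

Two further conditions give a closed form and a smaller error.

**Assumption 4.2.** *For some $\gamma>0$:*

*(a) $G$ is supported on an interval and has a density of at least $\gamma$ there;*

*(b) $\varphi(\mu)\ge\varphi(\mu^*)+\gamma(\mu-\mu^*)^2$ for all $\mu\in[0,1]$.*

**Theorem 4.3.** *Suppose the floor binds and Assumption 4.2 holds. Then $(1-\mu^*)\nu=\operatorname{sd}(\Phi(c))$, and*

$$J(0)=T\,\mathbb E[\Phi(c)]-\operatorname{sd}(\Phi(c))\sqrt{T(\ln T-2\ln\ln T)}+O\big(\sqrt{T/\ln T}\big).$$

*The profit $J^H$ of Algorithm 1 with $\varepsilon_T=0$ satisfies $J^H\le J(0)\le J^H+O(\sqrt{T/\ln T})$.*

The mean of $\Phi$ gives the value found in [1], and its standard deviation gives the price of incentives. The next result covers the remaining values of $d^\circ$.

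**Proposition 4.4.** *If $d^\circ>0$, then $\bar J-J(0)\le e^{-\Omega(T)}$. If $d^\circ=0$, then $\bar J-J(0)=O(\sqrt{T\ln T})$.*

## 5 Comparative Analysis

We now compare honest and strategic sellers. The first result makes no incentive assumption.

**Proposition 5.1.** *Suppose the floor binds. Consider feasible schemes, one for each $T$, whose loss under honest reports is $O(\sqrt{T\ln T})$. By misreporting independently across periods, the seller can obtain expected utility at least $(\nu-o(1))\sqrt{T\ln T}$.*

By (4), a feasible scheme with the $O(\sqrt T)$ loss of [1] leaves an honest seller only $O(\sqrt T)$. Every such scheme can therefore be manipulated for a gain of $(\nu-o(1))\sqrt{T\ln T}$, however it adapts to the reports.

Fix a minimizer $(a^0,g^0)$ in (6), and let $\Gamma_t=\sum_{j\le t}g^0(c_j)$. The second lower bound holds at every horizon.

**Proposition 5.2.** *Suppose the floor binds and Assumption 4.2(a) holds. For every $A$ with $\mathbb P(\Gamma_T<-A)>0$,*

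$$\bar J-J(0)\ge(1-\mu^*)\Big(A-\frac1{\gamma\,\mathbb P(\Gamma_T<-A)}\Big).$$

For an example, take one buyer, with bid and cost both uniform on $[0,1]$, and $\alpha=3/11$. The reserve $(1+\kappa c)/2$ has drift $\big((1-\alpha)(3-\kappa^2)-3+2\kappa\big)/12$. This vanishes, with positive derivative, at $\kappa=1/2$. Hence $\mu^*=11/14$, Assumption 4.2 holds, and $\Phi(c)=\frac3{28}(1-c/2)^2$. Theorem 4.3 gives

$$J(0)=\frac T{16}-\frac3{28}\sqrt{\frac{17}{360}}\,\sqrt{T(\ln T-2\ln\ln T)}+O\big(\sqrt{T/\ln T}\big).$$

## 6 A Truthful Revenue Sharing Scheme

Suppose the floor binds and $T$ is large. Set

$$A_T=\nu\sqrt{T(\ln T-2\ln\ln T)},\qquad\delta=T^{-1/3},\qquad m=\lceil T^{0.9}\rceil,\qquad h=T^{0.46}.$$

The scheme uses $a^0$ and two auxiliary rules.

* **The rule $a^-$.** If $d(a^0)<0$, let $(a^-,g^-,\mu^-)=(a^0,g^0,\mu^*)$. Otherwise choose $\mu^-\in[\mu^*,1)$ with $\delta\in\partial\varphi(\mu^-)$, which is possible once $\delta<-d^\circ$. Let $a^-$ maximize $L_{\mu^-}$ and have drift $-\delta$. In both cases $d(a^-)\le-\delta$ for large $T$.
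* **The rule $a^+$.** If $\mu^*=0$, let $(a^+,g^+,\mu^+)=(a^0,g^0,\mu^*)$. Otherwise choose $\mu^+\in[0,\mu^*]$ with $-\delta\in\partial\varphi(\mu^+)$, which is possible because $\varphi(0)>\varphi(\mu^*)$. Let $a^+$ maximize $L_{\mu^+}$ and have drift $\delta$.

A newly chosen rule gets the rent described after (5). By Lemma A.1, we may assume that all three rules satisfy (5) everywhere. Write $M_t=\max_{0\le j\le t}S_j$, with $S_0=0$.

---

**ALGORITHM 1:** Bonus scheme with tolerance $\varepsilon_T$

1. Set $W_0=A_T+3h$.
2. For $t=1,\dots,T$:
   * If $W_{t-1}-M_{t-1}<2$, sell nothing, pay nothing, set $W_t=W_{t-1}$, and go to the next period.
   * If $t\le T-m$, select $a^-$ when $S_{t-1}>0$, and $a^0$ otherwise.
   * If $t>T-m$, select $a^+$ when $S_{t-1}<Q$, and $a^0$ otherwise. Here $Q=(W_{T-m}-\varepsilon_T-h)^+$.
   * Run the selected rule on $\hat c_t$, and pay $p_t=\hat c_tI_t+M_t-M_{t-1}$.
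   * Set $W_t=W_{t-1}+g(\hat c_t)$, where $g$ is the rent of the selected rule.
3. Pay the bonus $(W_T-M_T-\varepsilon_T)^+$.

---

The payments $p_t$ are those of the hybrid policy in [1]. The seller is never charged.

**Theorem 6.1.** *Suppose the floor binds and $T$ is large. Algorithm 1 satisfies (1) and (2) for all reports and bids. It is $\varepsilon_T$-truthful even if the seller observes the entire past. Its loss is at most*

$$(1-\mu^*)(A_T-\varepsilon_T)^++o(1)\,A_T+O(\sqrt T).$$

*If $\varepsilon_T=0$ and Assumption 4.2(b) holds, its loss is at most $(1-\mu^*)A_T+O(\sqrt{T/\ln T})$.*

A constant cost has $\nu=0$. When the floor binds, the theorem then recovers the $O(\sqrt T)$ guarantee of [1] under the stronger constraints (2).

## A Proof of Results

### A.1 Two auxiliary lemmas

**Lemma A.1.** *Let a rule $a$ and a measurable function $g$ satisfy (5). After a change on a $G$-null set, they satisfy (5) for all $c,c'\in[0,1]$. Then $g$ is convex and $1$-Lipschitz, and $g'=-q_a$ Lebesgue-almost everywhere.*

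*Proof.* Let $\mathcal S$ be the support of the law of $(c,q_a(c),R_a(c),g(c))$. Inequality (5) is a closed condition, so it holds on all of $\mathcal S\times\mathcal S$. In particular, $\mathcal S$ is bounded and hence compact.

For each $c$, redefine $g(c)$ as the maximum of $v+(u-c)q$ over $(u,q,R,v)\in\mathcal S$. Let $a(c)$ be the pair $(q,R)$ of a maximizer. Almost every $c$ has its own point in $\mathcal S$, that point is a maximizer, and we keep it. For the other values of $c$, take the lexicographically largest maximizer.

Now (5) holds everywhere. It says that $-q_a(c')\in[-1,0]$ is a subgradient of $g$ at every $c'$. ∎

**Lemma A.2.** *Let $\nu>0$ and $\tau=\min\{t:\Gamma_t<-A_T\}$. Both $\mathbb P(\Gamma_T<-A_T)$ and $\mathbb P(\tau\le T)$ are $\Theta(\sqrt{\ln T/T})$, and $\mathbb E(T-\tau)^+=O(\sqrt{T/\ln T})$.*

*Proof.* We use Cramér's theorem [18, Section XVI.7]. For sums $\Gamma_n$ of bounded i.i.d. centered variables with variance $\nu^2>0$, it states that $\mathbb P(\Gamma_n<-z\nu\sqrt n)$ is asymptotic to the standard normal tail at $z$ when $z\to\infty$ and $z=o(n^{1/6})$. That tail is $\Theta(e^{-z^2/2}/z)$.

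Take $z^2=\ln T-2\ln\ln T$, so that $e^{-z^2/2}=\ln T/\sqrt T$. This gives the first estimate.

Each probability $\mathbb P(\Gamma_n\le0)$ is positive, and they tend to $1/2$. Their infimum $p_0$ is therefore positive. Restarting the walk at $\tau$ gives $p_0\,\mathbb P(\tau\le t)\le\mathbb P(\Gamma_t<-A_T)$.

For $T/2\le t\le T$, apply Cramér's theorem at $z\sqrt{T/t}$ and use $T/t\ge1+(T-t)/T$. This yields

$$\mathbb P(\tau\le t)=O\big(\sqrt{\ln T/T}\big)\,e^{-z^2(T-t)/(2T)}.$$

The case $t=T$ gives the second estimate. Finally, $\mathbb E(T-\tau)^+=\sum_{t<T}\mathbb P(\tau\le t)$. The terms with $t\ge T/2$ sum to $O(\sqrt{T/\ln T})$. By monotonicity, each earlier term is at most $T^{-3/4+o(1)}$. ∎

### A.2 Proof of Proposition 3.1

*Proof.* Suppose the floor binds. Take a version of the optimal rule $a$ that attains $\Phi(c)$ at every $c$. A seller with cost $c$ who reports $c'$ expects

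$$\frac{R_a(c')-\kappa c\,q_a(c')}{\kappa}-\frac{\varphi(\mu^*)}{1-\mu^*}\ \le\ \frac{\Phi(c)-\varphi(\mu^*)}{1-\mu^*},$$

with equality at $c'=c$. Periods do not interact, so the scheme is truthful, and $\mathbb E[P-C]=0$. Also $\mathbb E[P-(1-\alpha)X]=-Td(a)\ge0$. Since $\ell(a)=\mu^*d(a)=0$, identity (4) gives zero loss.

If $d^\circ\ge0$, then $1$ minimizes $\varphi$ on $[0,1]$, so $\bar J=T\alpha R(r^\circ)$. The stated scheme earns this amount, ignores the reports, and has $\mathbb E[P-C]=Td^\circ\ge0$. ∎

### A.3 Proof of Theorems 4.1 and 4.3

*Proof.* We use Propositions 5.1 and 5.2 and Theorem 6.1, which are proved independently below. Theorem 6.1 gives the upper bounds on the loss in both theorems.

For the lower bound in Theorem 4.1, take feasible $\varepsilon_T$-truthful schemes with profit within $1$ of $J(\varepsilon_T)$. Their loss is $O(\sqrt{T\ln T})$, so Proposition 5.1 applies. The honest utility $U=\mathbb E[P-C]\ge0$ then satisfies

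$$U+\varepsilon_T\ge(\nu-o(1))\sqrt{T\ln T}.$$

By (4), the loss is at least $(1-\mu^*)U$.

For Theorem 4.3, both $g^0$ and $(\Phi-\varphi(\mu^*))/(1-\mu^*)$ are rents for $a^0$. By Lemma A.1 and Assumption 4.2(a), they have the same derivative almost everywhere on the support. They also have the same mean, so they coincide, and $(1-\mu^*)\nu=\operatorname{sd}(\Phi(c))$.

If $\nu=0$, the lower bound is just $\Delta\ge0$. Otherwise apply Proposition 5.2 with $A=A_T$, together with Lemma A.2. ∎

### A.4 Proof of Proposition 4.4

*Proof.* Fix $A\ge2$ and let $W_0=A+Td^\circ$. While $W_{t-1}\ge2$, post $r^\circ$ and add $(1-\alpha)x_t-\hat c_tI_t-d^\circ$ to $W$. Otherwise stop for good. Pay $P=C+W_T$.

Let $n$ be the number of auctions run. We have $W_T\ge0$ and $W_T-S_T=A+(T-n)d^\circ\ge0$, so the scheme is feasible. The seller's utility is

$$W_0+\sum_{t\le n}\big((1-\alpha)x_t-c_tI_t-d^\circ\big).$$

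Its mean is $W_0$ under every strategy, so the scheme is truthful.

Under honest reports the profit is $(\alpha R(r^\circ)+d^\circ)\,\mathbb E[n]-W_0$, where the coefficient lies in $[0,1]$. Hoeffding's maximal inequality gives

$$\Delta\le A+T\exp\big(-(A+Td^\circ-2)^2/(2T)\big).$$

If $d^\circ=0$, take $A=2+\sqrt{T\ln T}$. The argument used only $A\ge0$ and $W_0\ge2$, so if $d^\circ>0$ and $T$ is large we may take $A=0$. ∎

### A.5 Proof of Proposition 5.1

*Proof.* Honest reporting gives nonnegative utility, so assume $\nu>0$. Fix $\nu'\in(0,\nu)$ and $\eta\in(0,1/2)$.

**Step 1 (a profitable misreport that is hard to detect).** For a bounded measurable kernel $k(c,c')\ge0$, define

$$f_k(c)=\int\big(k(c,c')-k(c',c)\big)\,dG(c'),\qquad B_k(a)=\iint k(c,c')(c'-c)\,q_a(c')\,dG(c)\,dG(c').$$

The integral of $k$ against the right side minus the left side of (5) is $B_k(a)-\langle f_k,g\rangle$. This functional is affine and weakly continuous in $(a,g)$.

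Consider the convex, weakly compact set of pairs $(a,g)$ with $a$ optimal and $\|g\|\le\nu'$. No such pair satisfies (5), since centering $g$ would contradict (6). Each pair therefore makes the functional positive for some $k$, namely the indicator of the set where (5) fails.

By compactness, finitely many kernels suffice for all pairs. By the minimax theorem, some convex combination $k$ of them makes the functional uniformly positive. Maximizing $\langle f_k,g\rangle$ over the ball gives

$$\min_{a\text{ optimal}}B_k(a)>\nu'\|f_k\|.$$

After rescaling $k$, we have $\|f_k\|\le1$ and $B_k(a)\ge\nu'$ for every optimal $a$.

**Step 2 (the deviation).** Let $\theta=\sqrt{(1-2\eta)\ln T/T}$. With cost $c$, the seller draws a report from the measure $\theta k(c,c')\,dG(c')$, and reports honestly with the remaining probability. This is well defined for large $T$. Her reports are i.i.d. with density $1-\theta f_k$ relative to $G$.

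Write $\mathbb Q$ for the resulting law, and let $\bar a=T^{-1}\sum_t\mathbb E_{\mathbb Q}[a_t]$. Since $P\ge C$, her expected utility is at least

$$\mathbb E_{\mathbb Q}\sum_t(\hat c_t-c_t)I_t=\theta T\,B_k(\bar a). \tag{7}$$

**Step 3 (the scheme keeps trading).** Define

$$Y=\sum_t\ell(a_t)+\mu^*S_T^-+(1-\mu^*)S_T^+.$$

This is a function of the reports, the bids and the scheme's randomness, and $0\le Y\le3T$. Feasibility gives $P-C\ge S_T^+$. Hence (4) implies $\mathbb E[Y]\le\Delta$ under honest reports.

On these variables, the likelihood ratio of $\mathbb Q$ to the honest law is $\Lambda=\prod_t(1-\theta f_k(\hat c_t))$. The function $f_k$ is bounded and centered. Under $\mathbb Q$, the variable $\ln\Lambda$ therefore has variance $O(\ln T)$ and mean

$$T\theta^2\|f_k\|^2/2+O(T\theta^3)\le(1/2-\eta)\ln T+o(1).$$

By Chebyshev's inequality, $\mathbb Q(\Lambda>T^{(1-\eta)/2})\to0$. Consequently

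$$\mathbb E_{\mathbb Q}[Y]\le T^{(1-\eta)/2}\Delta+o(T)=o(T).$$

The function $\ell$ is affine, and $\mathbb E_{\mathbb Q}[S_T]=Td(\bar a)+O(\theta T)$. By (3) and Jensen's inequality,

$$D(\bar a)\le\mathbb E_{\mathbb Q}[Y]/T+O(\theta)\to0.$$

Since $D$ is weakly continuous, every weak limit point of $\bar a$ is optimal. Thus $\liminf B_k(\bar a)\ge\nu'$. Substitute this in (7), and let $\nu'\uparrow\nu$ and $\eta\downarrow0$. ∎

### A.6 Proof of Proposition 5.2

*Proof.* Integrals in $dc$ are over the support of $G$. Write $q^0=q_{a^0}$.

**Step 1 (changing the allocation is costly).** We claim that every rule satisfies

$$\ell(a)\ge\frac{(1-\mu^*)\gamma}4\Big(\int|q_a-q^0|\,dc\Big)^2. \tag{8}$$

Let $H(q)=\max\{R:(q,R)\in\mathcal K\}$. This is a continuous concave function on $[0,1]$. For almost every $c$, the point $q^0(c)$ maximizes $H(q)-\kappa cq$.

Let $E_q$ be the set of costs $c$ for which $q$ lies between $q_a(c)$ and $q^0(c)$. Use $R_a\le H(q_a)$ and integrate $H'(q)-\kappa c$ between these two points. This gives

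$$\ell(a)\ge(1-\mu^*)\gamma\int_0^1\!\int_{E_q}\big|H'(q)/\kappa-c\big|\,dc\,dq\ge(1-\mu^*)\gamma\int_0^1\frac{|E_q|^2}4\,dq.$$

The last step holds because, among sets of a given length, a centered interval minimizes the integral of the distance to a point. Since $\int_0^1|E_q|\,dq=\int|q_a-q^0|\,dc$, Jensen's inequality proves (8).

**Step 2 (the seller's utility process).** Fix a feasible truthful scheme with $U=\mathbb E[P-C]<\infty$. Let $V_t(u_1,\dots,u_t)\ge0$ be the expectation of $P-C$ when the first $t$ reports are $u_1,\dots,u_t$ and the later ones are i.i.d. from $G$. Along honest reports, $V_t$ is a martingale starting at $U$.

Let $\tilde a_t$ be the average of the rule $a_t$ given $c_{<t}$, and let $q_t$ be its sale probability. Since $\ell$ is affine, $\mathbb E[\ell(\tilde a_t)]=\mathbb E[\ell(a_t)]$.

A seller with cost $c$ in period $t$ who reports $c'$, and is honest in all other periods, expects

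$$V_t(c_{<t},c')+(c'-c)\,q_t(c').$$

For each fixed $c'$, this is at most $V_t(c_{<t},c)$ for almost all $(c_{<t},c)$. Otherwise she could gain by deviating on the exceptional set.

By Fubini's theorem, $g_t=V_t(c_{<t},\cdot)-V_{t-1}$ is almost surely a rent for $\tilde a_t$. By Lemma A.1, the centered function $g_t-g^0$ is essentially bounded by $\int|q_t-q^0|\,dc$. Put $N=\sum_t(g_t-g^0)(c_t)$. Orthogonality of martingale increments and (8) give

$$\sum_t\mathbb E[\ell(a_t)]\ge\frac{(1-\mu^*)\gamma}4\,\mathbb E[N^2]. \tag{9}$$

**Step 3 (the floor).** We have $0\le V_T=U+\Gamma_T+N$. Let $s=(A-U)^+$ and $p=\mathbb P(\Gamma_T<-A)$. On the event $\{\Gamma_T<-A\}$ we have $|N|\ge s$, so $\mathbb E[N^2]\ge ps^2$. By (4) and (9),

$$\frac\Delta{1-\mu^*}\ge U+\frac{\gamma ps^2}4\ge A-s+\frac{\gamma ps^2}4\ge A-\frac1{\gamma p}.\qquad∎$$

### A.7 Proof of Theorem 6.1

*Proof.*

**Step 1 (constraints and incentives).** The payments through period $t$ total $\sum_{j\le t}\hat c_jI_j+M_t$. The process $M_t$ is nondecreasing and at least $S_t^+$, so (2) holds. The bonus is nonnegative, so (1) holds too. The total payment is

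$$P=C+\max(W_T-\varepsilon_T,\,M_T). \tag{10}$$

Each of $W$ and $M$ moves by at most $1$ per period. The stopping test therefore keeps $W_t\ge M_t$ on every path, and

$$W_T-\varepsilon_T\le P-C\le W_T.$$

Consider the process $W_t+\sum_{j\le t}(\hat c_j-c_j)I_j$. Suppose period $t$ uses the rule $a$ with rent $g$. Given the past, the cost and the report, the expected increment is

$$g(\hat c_t)+(\hat c_t-c_t)\,q_a(\hat c_t)\le g(c_t),$$

with equality for an honest report. The rule is determined by the past, and $g(c_t)$ has conditional mean zero. The process is thus a supermartingale under every strategy, and a martingale under honesty.

Every strategy therefore earns at most $W_0$, while honesty earns at least $W_0-\varepsilon_T$. From now on reports are honest.

**Step 2 (the scheme without stopping).** In Steps 2–4 we omit the stopping test and still pay (10). Put $T'=T-m$. Let $\mathcal E$ be the event that the following bounds hold.

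* For all $s<t$, both $|W_t-W_s|$ and $\big|S_t-S_s-\sum_{s<j\le t}d(a_j)\big|$ are at most $\sqrt{t-s}\,\ln T$.
* $|W_t-W_0-\Gamma_t|\le\sqrt m\ln T$ whenever at most $2m$ of the first $t$ periods use a rule other than $a^0$.

The martingale in the second item has increments bounded by $2$, and they vanish in periods that use $a^0$. The Azuma–Hoeffding inequality and a union bound give $\mathbb P(\mathcal E^c)=o(T^{-2})$. All quantities below are $O(T)$, so $\mathcal E^c$ contributes $o(1)$ to their expectations. Note that $\sqrt m\ln T$ and $\delta^{-1}\ln^2T$ are both $o(h)$.

Let $\xi=\max_t\big|S_t-\sum_{j\le t}d(a_j)\big|$. Doob's inequality gives $\mathbb E[\xi]\le2\sqrt T$, and on $\mathcal E$ we have $\xi\le\sqrt T\ln T$. Let $N^\pm$ count the periods that use $a^\pm$, with $N^\pm=0$ if $a^\pm=a^0$.

**Step 3 (the two phases).** Until time $T'$, the drift is at most $-\delta$ whenever $S$ is positive. Considering the current excursion above zero shows that, on $\mathcal E$,

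$$M_{T'}\le1+\max_{n\ge0}\big(\sqrt n\ln T-\delta n\big)=o(h). \tag{11}$$

If $N^->0$, then $d(a^0)=0$, and $S$ is positive just before the last use of $a^-$. Hence

$$\delta N^-\le\xi+1. \tag{12}$$

On $\mathcal E$ this gives $N^-\le m$ for large $T$. Since $N^+\le m$ as well,

$$\max_t|W_t-W_0-\Gamma_t|=o(h). \tag{13}$$

After time $T'$, the drift is nonpositive whenever $S\ge Q$, and only $m$ periods remain. On $\mathcal E$ we obtain

$$M_T\le Q+o(h),\qquad\max_{t\ge T'}|W_t-W_{T'}|=o(h),\qquad P-C\le Q+2h, \tag{14}$$

where the last bound follows from the first two and (10).

Now suppose $\mu^*>0$. Then $d(a^0)=0$, so (12) gives $|S_{T'}|\le2\xi+1$. The total drift in the second phase is $\delta N^+$. On $\mathcal E$ it satisfies

$$\delta N^+\le S_T-S_{T'}+o(h)\le Q+2\xi+o(h). \tag{15}$$

The right side is $O(\sqrt T\ln T)$, whereas $\delta m\ge T^{17/30}$. Thus $N^+<m$, which means that $S_t\ge Q$ for some $t\ge T'$. All later drifts are nonnegative, so $S_T\ge Q-o(h)$. Therefore

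$$P-C-S_T\le3h\qquad\text{on }\mathcal E,\text{ if }\mu^*>0. \tag{16}$$

**Step 4 (loss without stopping).** If $a^\pm\ne a^0$, then

$$0\le\ell(a^\pm)=\varphi(\mu^*)-\varphi(\mu^\pm)+\delta|\mu^\pm-\mu^*|\le\delta|\mu^\pm-\mu^*|. \tag{17}$$

In particular, $\varphi(\mu^\pm)-\varphi(\mu^*)\le\delta|\mu^\pm-\mu^*|$. Since $\mu^*$ is the smallest minimizer and $\mu^+\le\mu^*$, this forces $\mu^+\to\mu^*$. Under Assumption 4.2(b), it gives $|\mu^\pm-\mu^*|\le\delta/\gamma$.

Substituting (12) and (14)–(17) in (4) bounds the loss without stopping by

$$(1-\mu^*)\,\mathbb E[Q]+O(h)+(\mu^--\mu^*)\,O(\sqrt T)+(\mu^*-\mu^+)\big(\mathbb E[Q]+O(\sqrt T)\big). \tag{18}$$

We need two bounds on $\mathbb E[Q]$. Since $\mathbb E|W_{T'}-W_0|\le\sqrt T$,

$$\mathbb E[Q]\le(A_T-\varepsilon_T)^++O(\sqrt T). \tag{19}$$

Next, (13) gives $Q\le(A_T+\Gamma_{T'})^++3h$ on $\mathcal E$. Let $\tau$ be as in Lemma A.2, with $\tau=\infty$ if $\nu=0$. By Cauchy–Schwarz and that lemma,

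$$\mathbb E(A_T+\Gamma_{T'})^-\le\sqrt{T\,\mathbb P(\tau\le T)}=o(h).$$

Since $\Gamma_{T'}$ has mean zero, it follows that

$$\mathbb E[Q]\le A_T+O(h). \tag{20}$$

**Step 5 (the cost of stopping).** Work on $\mathcal E$, and let $t<\tau$. By (13), $W_t\ge2h$.

If $t\le T'$, then (11) gives $W_t-M_t\ge2$. If $t>T'$, then $W_{T'}\ge2h$, so $Q\le W_{T'}-h$, and (14) again gives $W_t-M_t\ge2$.

On $\mathcal E$, the actual scheme therefore agrees with the unstopped one through period $\min(\tau,T)$. Each later period changes each of $X$, $C$, $W$ and $M$ by at most $1$. By (10) and Lemma A.2, the expected profits of the two schemes differ by at most

$$O\big(\mathbb E(T-\tau)^+\big)+o(1)=O\big(\sqrt{T/\ln T}\big).$$

Add this to (18). Using (19) and $\mu^+\to\mu^*$ gives the first bound of the theorem. Using (20) and $|\mu^\pm-\mu^*|\le\delta/\gamma$ gives the second. ∎
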